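\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{defn}[lemma]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\calX}{\mathcal{X}}

\title{\bf Fair Multiwinner Voting by Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee is often expected both to reflect the preferences of voters and to meet quotas for overlapping groups of candidates. For monotone submodular scores, Celis, Huang and Vishnoi showed how to obtain a $1-1/e-o(1)$ fraction of the optimal score while missing each quota by a controlled amount. Their proof rests on the continuous greedy algorithm, dependent rounding, and concentration inequalities for linear and submodular functions. We give an elementary proof that uses none of these. The algorithm is a local search that replaces one committee member at a time, and its analysis consists mainly of a telescoping sum for the score and a counting argument for the quotas. We obtain the same violation bounds, including their constants, and the ratio $1-o(1)$ for the SNTV rule. The algorithm is also deterministic.
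\end{abstract}

\section{Introduction}

Electing a council, appointing a jury and filling the front page of a news site all require choosing $k$ out of $m$ candidates on behalf of many voters. A multiwinner rule typically does this by assigning a score to every set of candidates and selecting a set of size $k$ with the highest score. For many rules, such as those of Chamberlin--Courant type, the score is monotone and submodular.

A high score does not prevent a gender, region or party from being shut out. Celis, Huang and Vishnoi~\cite{CHV} therefore imposed lower and upper quotas on groups of candidates. When the groups overlap, deciding whether the quotas can be met is NP-hard. Their main algorithmic result, the bi-criterion theorem, says that on feasible instances one can nearly meet all quotas and still get essentially the approximation ratio of the unconstrained problem.

This paper gives a short, self-contained proof of that theorem. We take the local search of Buchbinder and Feldman~\cite{BF} and subtract from its potential a penalty for missed quotas. The penalty is chosen so that local optimality alone yields the bounds previously derived from randomized rounding. Section~\ref{sec:contrib} describes the result, and Sections~\ref{sec:pre} and~\ref{sec:alg} contain the entire proof.

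\section{Our Contributions}\label{sec:contrib}

\paragraph{Model.}
There are $p$ groups $P_1,\dots,P_p$ of candidates, and group $P_i$ should receive between $\ell_i$ and $u_i$ of the $k$ seats. Let $\OPT$ be the best score of a committee that meets these quotas. Put $L=\min_i\ell_i$ and $U=\min_i u_i$.

\paragraph{Results.}
The bi-criterion theorem of~\cite{CHV} concerns feasible instances with $2\sqrt{\ln p}/\sqrt U\le1$ and $\OPT\gg1$. It provides a randomized polynomial-time algorithm that, with constant probability, finds a set $S$ of exactly $k$ candidates with score at least $(1-1/e-o(1))\OPT$ and
\begin{equation}\label{eq:orig}
\Big(1-\frac{2\sqrt{\ln p}}{\sqrt L}\Big)\ell_i\le |S\cap P_i|\le\Big(1+\frac{2\sqrt{\ln p}}{\sqrt U}\Big)u_i\qquad\text{for all }i\in[p].
\end{equation}
(The left inequality is void if $L=0$.) For SNTV the ratio is $1-o(1)$. Theorem~\ref{thm:main} gives all of these guarantees with a deterministic algorithm.

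\paragraph{Techniques.}
Pair the members of the current committee with those of an optimal one, and add up the effects of the $k$ corresponding swaps. For the score potential, this sum is always at least $-1$, and it is small only if the score is already good (Lemma~\ref{lem:score}). For the penalty, the sum is below $-2$ whenever a quota is missed by too much (Lemma~\ref{lem:penalty}). Hence the search cannot stop at such a committee. When $p$ is large, the same lemma shows that the penalty costs almost no score. When $p$ is small, we avoid this cost by guessing approximately how many seats each kind of candidate receives.

\paragraph{Generality.}
The proof applies to every $p\ge1$ and to any pattern of overlaps. It assumes nothing about the size of $\OPT$ or of the marginal values of the score.

\section{Preliminaries}\label{sec:pre}

\begin{defn}[Constrained multiwinner voting]
An instance consists of a set $C$ of $m$ candidates, an integer $k\in[m]$, groups $P_1,\dots,P_p\subseteq C$, nonnegative integers $\ell_i,u_i$, and a value oracle for a monotone submodular score $f:2^C\to\mathbb R_{\ge0}$. A \emph{committee} is a $k$-subset of $C$. A committee $T$ is \emph{fair} if $\ell_i\le|T\cap P_i|\le u_i$ for all $i$, and \emph{nearly fair} if
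\[
\ell_i-2\sqrt{\ell_i\ln p}\le|T\cap P_i|\le u_i+2\sqrt{u_i\ln p}\qquad\text{for all }i.
\]
The instance is \emph{feasible} if a fair committee exists.
\end{defn}

\noindent
Since $\ell_i\ge L$ and $u_i\ge U$, a nearly fair committee satisfies~\eqref{eq:orig}. The SNTV score of a set counts the voters whose first choice lies in it, so it is \emph{additive}: $f(T)=\sum_{c\in T}f(\{c\})$.

Let $N\ge16$ be the size of the instance, that is, a given upper bound on $m$, $p$ and the bit lengths of the quotas and score values. In particular, $N\to\infty$ whenever $\OPT\to\infty$. Throughout, $r=\lceil\log_2N\rceil$ and $\beta=1+1/r$.

We write $A+c$ and $A-c$ for $A\cup\{c\}$ and $A\setminus\{c\}$. For a monotone submodular $g$, the marginal value $g(c\mid A)=g(A+c)-g(A)$ is nonnegative and nonincreasing in $A$. Adding or deleting the elements of $B$ one at a time therefore gives
\begin{align}
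\sum_{c\in B}g(c\mid A)&\ge g(B)-g(A),\label{eq:add}\\
\sum_{c\in B}g(c\mid A-c)&\le g(A)-g(A\setminus B)\qquad\text{if }B\subseteq A.\label{eq:del}
\end{align}
For $M>0$, the function $g=\min\{1,f/M\}$ is monotone and submodular, because $g(c\mid A)=\min\{f(c\mid A)/M,\,1-g(A)\}$.

Candidates who belong to exactly the same groups form a \emph{type}. The types $\tau\subseteq C$ partition $C$, and there are at most $2^p$ of them. We call the numbers $|T\cap\tau|$ the \emph{type counts} of $T$. They determine every $|T\cap P_i|$.

\section{Discussion}

\subsection{What the Proof Avoids}
The proof in~\cite{CHV} invokes four results:
\begin{enumerate}
\item the continuous greedy algorithm~\cite{CCPV}, which samples the multilinear extension and solves a linear program at each step;
\item swap rounding~\cite{CVZ};
\item Chernoff bounds for the rounded set, obtained through negative correlation;
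\item a lower-tail bound for submodular functions under swap rounding, which is stated for marginal values in $[0,1]$ \cite[Theorem~1.4]{CVZ}.
\end{enumerate}
Here two lemmas about finite sums take their place, and both are proved in full. No fractional solution, linear program or random variable appears.

\subsection{The Error Term}
The theorem of~\cite{CHV} specifies no rate for its $o(1)$ term. Ours is $O((\log\log N)^{-1/10})$, which decays very slowly, and we have not optimized it. Rounding gives a better rate when, for example, all marginal values are tiny compared with $\OPT$.

\section{Other Related Work}

Filmus and Ward~\cite{FW} showed that local search on an auxiliary potential attains the ratio $1-1/e$ under a matroid constraint. The work closest to ours is the deterministic version by Buchbinder and Feldman~\cite{BF}. The labels, the potential $\Phi$ and the telescoping argument for submodular scores in Lemma~\ref{lem:score} are theirs. Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS} recently gave another rounding-free algorithm, based on a Poisson process. These results concern matroids, whereas committees that meet overlapping quotas need not be the bases of a matroid.

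Relaxation and rounding is the usual route when packing and covering constraints occur together; see Mizrachi et al.~\cite{MSSU} and Adamczyk et al.~\cite{AAMPZ}. Harvey and Olver~\cite{HO} proved the submodular tail bound for pipage rounding, which can replace swap rounding but still needs a fractional solution. Using a potential in place of a linear program and its rounding is the theme of Young's work~\cite{Young}.

The expression $b\,w(z)-(b+z)\,w(z-1)$ behind our penalty is the Stein--Chen operator of the Poisson distribution~\cite{Chen}, although we use no result from that theory. Working with type counts when there are few groups appears in~\cite{CHV} and in Bredereck et al.~\cite{BFILS}, and rounding guesses to a geometric grid is standard. Our contribution is the penalty and its combination with the score potential.

\section{Algorithmic Results}\label{sec:alg}

The search runs on \emph{labelled} committees, in which each member carries a label from $[r]$. For $J\subseteq[r]$, let $T_J$ be the set of members of $T$ with labels in $J$. A \emph{move} $(a,c,j)$ removes $a\in T$ and inserts a candidate $c\notin T-a$ with label $j$. The case $c=a$ is allowed. We denote the result by $T^{a,c,j}$.

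\begin{defn}[Drift]\label{def:drift}
Given a labelled committee $T$ and a committee $O$, fix a bijection $\pi:T\to O$ as follows. Map each member of $T\cap O$ to itself, then pair members of equal type for as long as possible, and pair the rest arbitrarily. The \emph{drift towards $O$} of a function $h$ on labelled committees is
\[
Dh(T)=\frac1r\sum_{a\in T}\sum_{j\in[r]}\big(h(T^{a,\pi(a),j})-h(T)\big).
\]
\end{defn}

\noindent
Each $(a,\pi(a),j)$ is a valid move, and $D$ is linear in $h$. If $h$ ignores labels, then $Dh(T)$ is the sum of the changes in $h$ caused by the $k$ individual swaps $a\to\pi(a)$. By construction,
\begin{equation}\label{eq:pi}
a\in\tau\ \text{ and }\ \pi(a)\notin\tau\quad\Longrightarrow\quad|T\cap\tau|>|O\cap\tau|.
\end{equation}

\subsection{A Potential for the Score}

Fix a scale $M>0$ and put $g=\min\{1,f/M\}$. Let $V_s(T)$ be the average of $g(T_J)$ over all $J\subseteq[r]$ of size $s$. Define
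\[
\Phi(T)=\sum_{s=1}^r\frac{\beta^{\,s-1-r}}{s}\,V_s(T),\qquad\alpha=1-\beta^{-r}.
\]
Since $\beta^{r+1}\ge e$, we have $\alpha\ge1-1/e-1/r$. For an additive score such as SNTV we instead take $\Phi(T)=g(T)$ and $\alpha=1$. In both cases $0\le\Phi\le r$.

\begin{lemma}[Drift of the potential]\label{lem:score}
The drift towards any committee $O$ satisfies $D\Phi(T)\ge-1$. If $D\Phi(T)\le\eta$ for some $\eta\ge0$, then $g(T)\ge\alpha\min\{g(O),1/2\}-\eta$.
\end{lemma}

\begin{proof}
Consider first a general submodular score, and fix $J$ of size $s\ge1$. The move $(a,\pi(a),j)$ lowers $g(T_J)$ by $g(a\mid T_J-a)$ if $a\in T_J$. It then raises the value by $g(\pi(a)\mid T_J-a)\ge g(\pi(a)\mid T_J)$ if $j\in J$. Apply~\eqref{eq:add} to the gains, and apply~\eqref{eq:del} to the losses within each label. The drift of $g(T_J)$ is then at least
\[
\frac sr\big(g(O)-g(T_J)\big)-\sum_{j\in J}\big(g(T_J)-g(T_{J-j})\big).
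\]
Averaging over $J$ and writing $W_s=g(O)-V_s(T)$, we get
\[
\frac{DV_s(T)}{s}\ge\frac{W_s}{r}-(W_{s-1}-W_s)=\beta W_s-W_{s-1}.
\]
The weighted sum telescopes. Since $W_r=g(O)-g(T)$ and $W_0\le g(O)$,
\[
D\Phi(T)\ge W_r-\beta^{-r}W_0\ge\alpha\,g(O)-g(T),
\]
and both claims follow.

For an additive score, the swap of $a$ changes $g$ by at least $-g(a\mid T-a)$. By~\eqref{eq:del}, the changes caused by any subset of the swaps sum to at least $-g(T)\ge-1$. This gives the first claim. For the second, we may assume $g(T)\le1/2$. If some swap reaches the value $g=1$, then $D\Phi(T)\ge(1-g(T))-g(T)\ge1/2-g(T)$. Otherwise no truncation occurs, and $D\Phi(T)=(f(O)-f(T))/M\ge g(O)-g(T)$.
\end{proof}

\subsection{A Penalty for the Quotas}

Consider a feasible instance with $U\ge4\ln p$. For $p\le2$ we set $\Psi=0$, so suppose $p\ge3$. A lower quota $\ell_i<4\ln p$ places no condition on a nearly fair committee, and we give it no penalty. Every remaining quota $b$ is at least $4\ln p$. Define its \emph{excess} and \emph{tolerance} by
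\[
z(T)=\begin{cases}|T\cap P_i|-b&\text{for the upper quota }b=u_i,\\ b-|T\cap P_i|&\text{for the lower quota }b=\ell_i,\end{cases}
\qquad d=\big\lfloor2\sqrt{b\ln p}\big\rfloor.
\]
Then $4\le d\le b$, and $T$ is nearly fair exactly when $z(T)\le d$ for each of these quotas. With empty products equal to $1$ and empty sums equal to $0$, put
\[
w(z)=\prod_{j=1}^{\min\{z,d\}}\Big(1+\frac jb\Big)-1,\qquad\psi(T)=\frac1d\sum_{j=1}^{z(T)-1}w(j).
\]
The penalty is $\Psi=20\,p^{-1.1}\sum\psi$, where the sum runs over the quotas.\footnote{To keep all arithmetic rational, one may replace $\ln p$, here and in the definition of nearly fair, by a rational in $[0.999\ln p,\ln p]$, and replace $20p^{-1.1}$ by a rational at most twice as large and no smaller. This changes only the constant in the bound $D\Psi\le20p^{-0.1}$ and in the running time.}

We need two estimates on $w$. We have $2^t\le1+t\le e^t$ on $[0,1]$, and $d(d+1)\ge\frac45(d+1)^2\ge\frac{16}5b\ln p$. Hence
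\begin{equation}\label{eq:w}
p^{1.1}\le2^{1.6\ln p}\le2^{d(d+1)/(2b)}\le1+w(d)\le e^{d^2/b}\le p^4.
\end{equation}
Every excess is at most $k$, so in particular $0\le\Psi=O(kp^4)$.

\begin{lemma}[Drift of the penalty]\label{lem:penalty}
Let $p\ge3$. The drift towards any fair committee $O$ satisfies $D\Psi(T)\le20p^{-0.1}$. If $T$ is not nearly fair, then $D\Psi(T)<-2$.
\end{lemma}

\begin{proof}
Fix a quota $b$ and write $z=z(T)$. Suppose that $n_+$ of the $k$ swaps raise the excess by one and $n_-$ lower it by one. Then
\[
d\cdot D\psi(T)=n_+w(z)-n_-w(z-1),
\]
which is zero if $z\le0$.

Let $z\ge1$. Since $O$ is fair, $n_--n_+=z(T)-z(O)\ge z$. Moreover $n_+\le b$. Indeed, for an upper quota each raising swap inserts a different member of $O\cap P_i$, for a lower quota it removes a different member of $T\cap P_i$, and the set in question has size at most $b$. As $w$ is nonnegative and nondecreasing,
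\[
d\cdot D\psi(T)\le b\big(w(z)-w(z-1)\big)-z\,w(z-1)
=\begin{cases}z&\text{if }z\le d,\\-z\,w(d)&\text{if }z>d.\end{cases}
\]
The first case uses $w(z)-w(z-1)=\frac zb(1+w(z-1))$. Thus $D\psi(T)\le1$ always, and by~\eqref{eq:w}, $D\psi(T)\le1-p^{1.1}$ if $z>d$.

Each group has at most one quota with positive excess. So $\sum D\psi(T)\le p$, and $\sum D\psi(T)\le p-p^{1.1}$ if $T$ is not nearly fair. Multiply by $20p^{-1.1}$ and note that $20(3^{-0.1}-1)<-2$.
\end{proof}

\subsection{The Bi-criterion Algorithm}

\begin{theorem}[Deterministic bi-criterion algorithm]\label{thm:main}
Given a feasible instance with $2\sqrt{\ln p}/\sqrt U\le1$, a deterministic polynomial-time algorithm finds a nearly fair committee $S$ with $f(S)\ge(1-1/e-o(1))\OPT$. In particular, $|S|=k$ and $S$ satisfies~\eqref{eq:orig}. For additive scores, including SNTV, $f(S)\ge(1-o(1))\OPT$. Both $o(1)$ terms are $O((\log\log N)^{-1/10})$.
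\end{theorem}

\noindent
The algorithm guesses the scale $M$ and, if there are few groups, a number $x_\tau$ of seats to reserve for each type. A committee $T$ \emph{respects} $x$ if $|T\cap\tau|\ge x_\tau$ for all $\tau$. The list $\calX$ of guesses for $x$ is as follows.
\begin{enumerate}
\item[(a)] If $p\le2$, it contains all vectors with entries in $\{0,\dots,k\}$.
\item[(b)] If $p\ge3$ and $2^p\le\sqrt r$, it contains all vectors with entries in $\{0\}\cup\{\lceil\beta^j\rceil: j\in\mathbb Z_{\ge0},\ \beta^j\le k\}$.
\item[(c)] Otherwise it contains only the zero vector.
\end{enumerate}

\noindent\textbf{Algorithm PenalizedSearch:}
\begin{enumerate}
\item List as scales the number $1$ and all positive numbers $2^jf(\{c\})$ with $c\in C$ and $j\in[r+2]$.
\item For each scale $M$ and each $x\in\calX$ with $\sum_\tau x_\tau\le k$ and all $x_\tau\le|\tau|$, start from any labelled committee that respects $x$. While some move keeps $x$ respected and raises $\Phi-\Psi$ by more than $1/(kr)$, make that move.
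\item Among the final committees that are nearly fair, output one with the highest score.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O^*$ be an optimal fair committee. We show that one run of Step~2 ends at a nearly fair committee with the required score.

\emph{The right guesses.}
The best single member $c$ of $O^*$ satisfies $f(\{c\})\le\OPT\le kf(\{c\})$, so some scale has $2\,\OPT\le M\le4\,\OPT$. (If $\OPT=0$, take $M=1$; then only fairness needs proof.) Also, some $x\in\calX$ is respected by $O^*$ and, in cases (a) and (b), satisfies
\begin{equation}\label{eq:guess}
x_\tau\ge(1-1/r)\,|O^*\cap\tau|\qquad\text{for all }\tau.
\end{equation}
In case (a), take the type counts of $O^*$. In case (b), round each nonzero count down to a power of $\beta$ and then up to an integer.

Let $T$ be the final committee for these guesses, and let $O$ be any committee that respects $x$. By~\eqref{eq:pi}, each of the $kr$ moves in Definition~\ref{def:drift} keeps $x$ respected. The stopping rule therefore shows that the drifts towards $O$ satisfy
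\begin{equation}\label{eq:local}
D\Phi(T)\le D\Psi(T)+1/r.
\end{equation}

\emph{Fairness.}
In case (a), $T$ has the type counts of $O^*$ and is fair. Otherwise take $O=O^*$. Lemma~\ref{lem:score} and~\eqref{eq:local} give $D\Psi(T)\ge-2$, so $T$ is nearly fair by Lemma~\ref{lem:penalty}.

\emph{Score in case (c).}
Again take $O=O^*$. By~\eqref{eq:local} and Lemma~\ref{lem:penalty}, $D\Phi(T)\le\eta:=20p^{-0.1}+1/r$. Since $g(O^*)=\OPT/M\le1/2$, Lemma~\ref{lem:score} yields
\[
f(T)\ge Mg(T)\ge(\alpha-4\eta)\OPT.
\]
Here $p>\frac12\log_2r$, so $\eta=O((\log\log N)^{-1/10})$.

\emph{Score in cases (a) and (b).}
Order $O^*$ arbitrarily, and give each member a weight equal to its marginal $f$-value over its predecessors. Let $O'$ consist of the $x_\tau$ heaviest members of each $O^*\cap\tau$. By submodularity, $f(O')-f(\emptyset)$ is at least the weight of $O'$. By~\eqref{eq:guess}, this weight is at least $(1-1/r)(\OPT-f(\emptyset))$. Thus $f(O')\ge(1-1/r)\OPT$.

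Since $T$ respects $x$, we can extend $O'$ to a committee $O$ with the same type counts as $T$. By~\eqref{eq:pi}, every swap towards $O$ stays within a type, so $D\Psi(T)=0$. Now~\eqref{eq:local} and Lemma~\ref{lem:score} yield
\[
f(T)\ge\alpha(1-1/r)\OPT-M/r\ge(\alpha-5/r)\OPT.
\]
In all three cases the claimed ratios follow, because $\alpha\ge1-1/e-1/r$ in general and $\alpha=1$ for additive scores.

\emph{Running time.}
There are $O(mr)$ scales. We have $|\calX|\le(k+1)^4$ in case (a). In case (b), $\beta^r\ge2$ gives $|\calX|\le(2+r^2)^{\sqrt r}=O(2^r)=O(N)$. The function $\Phi-\Psi$ takes values in an interval of length $O(r+kp^4)$, and each move gains more than $1/(kr)$, so each run makes polynomially many moves. Finding a move requires examining at most $kmr$ options, with at most $2^r\le2N$ oracle calls each.
\end{proof}

\section{Conclusion}

The bi-criterion theorem for fair multiwinner voting follows from local optimality under single swaps, with a penalty doing the work of rounding and concentration. It would be interesting to know whether a similar search can achieve an error term that is polynomially small in the size of the instance.

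\end{document}
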